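\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{A queueing system with batch renewal input, general service times and negative arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider a first-come first-served single server queue with batch renewal input of finite mean inter-arrival time. The batch size and the service time have arbitrary distributions. Three independent Poisson streams remove, respectively, the customer in service, a random number of customers from the end of the queue, and all customers. We give a necessary and sufficient stability condition and series formulae for the steady-state number of customers at pre-arrival and arbitrary epochs. These include the $M/G/1$ queue with removal at the end, whose known treatment leads to a Fredholm integral equation of the first kind. If the largest batch size is $b$ and the service time has a rational transform, a scalar characteristic equation has exactly $mb$ roots in a specified region when the system is stable and $mb-1$ when it is not, where $m$ is the degree of the transform of the effective service time. The steady-state distributions are then finite sums over these roots, which need not be simple. For exponential service we also solve the model with a renewal stream of negative customers. The results extend those of Gupta, Kumar and Barbhuiya for the $GI^X/M/1$ queue.\\
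\textbf{Keywords:} Batch arrival, Disasters, General service, Ladder epochs, Negative customers, RCE, RCH

\section{Introduction}\label{sec1}
Negative arrivals, introduced by Gelenbe \cite{gelenbe}, delete customers from a queue. The usual rules are removal of the customer at the head (RCH), removal of the customer at the end (RCE), and the disaster, which removes everybody. Under exponential service RCH and RCE give the same queue length process. Under general service they do not, and even the stability condition depends on the rule (Gelenbe, Glynn and Sigman \cite{ggs}).

For exponential service, Yang and Chae \cite{yang} solved the $GI/M/1$ queue with Poisson negative arrivals. Gupta, Kumar and Barbhuiya \cite{gkb} treated the $GI^X/M/1$ queue with negative customers, disasters and largest batch size $b$. They proved that its characteristic equation has $b$ roots in the unit disc when the disaster rate is positive. They wrote the steady-state probabilities as linear combinations of powers of these roots, a form which presupposes that the roots are simple. Related uses of roots appear in \cite{briere,bg,kbg}.

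For general service, disasters were studied by Jain and Sigman \cite{jain} and by Dudin and Nishimura \cite{dudin}, and the RCH rule by Harrison and Pitel \cite{hp96} and by Li and Zhao \cite{li}. The RCE rule is harder, because a service in progress is interrupted only when the removals reach the head of the queue. For Poisson input, Harrison and Pitel \cite{hp95,hp96} reduced this case to a Fredholm integral equation of the first kind and proposed an iteration for it. Artalejo and G\'omez-Corral \cite{artalejo} met a Fredholm equation in the retrial version and solved it numerically. Two modified models have exact solutions. Bayer and Boxma \cite{bayer} allow removals only at service completions. Boucherie and Boxma \cite{bb} remove work instead of customers (see also \cite{bbs}). With phase-type service and bounded batches one can compute numerically by matrix-geometric methods \cite{neuts}. We know of no explicit solution under the original RCE rule with general service, even for single Poisson arrivals.

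In this paper we solve the $GI^X/G/1$ queue with Poisson RCH customers, Poisson batches of RCE customers and Poisson disasters. Theorem~\ref{th1} gives the stability criterion and the distributions at both kinds of epoch, as series and integrals of the model data. It needs neither exponential service nor bounded batches, and no moments of the service time or batch sizes. For bounded batches and a rational service transform, Theorems~\ref{th2} and~\ref{th4} extend the root formulae and the root count of \cite{gkb}. The constants are explicit, repeated roots are allowed, and the number of roots decides stability. Theorem~\ref{th3} keeps exponential service and lets the negative customers form a renewal process.

The main observation concerns the customers who have escaped the RCE customers and the disasters up to a given instant. They are delayed only by one another, so they form an ordinary queue, whose input is the ladder process of a time-reversed random walk. The closest earlier idea is that of Boucherie and Boxma \cite{bb}, who absorb removed work into the inter-arrival times of a $GI/G/1$ queue. The link between a stack and the ladder epochs of a reversed walk is known, for example from Le Gall and Le Jan \cite{legall}. We also use the backward construction of Loynes \cite{loynes}, the argument behind the distributional form of Little's law \cite{haji}, and classical fluctuation theory \cite{spitzer,feller}. For bulk queues without negative arrivals see Bhat \cite{bhat} and Bratiychuk and Kempa \cite{bk}.

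Section~\ref{sec2} describes the model and Section~\ref{sec3} contains the steady-state analysis. Special cases and numerical examples follow in Sections~\ref{sec4} and~\ref{sec5}, and Section~\ref{sec6} concludes. The theorem on the roots is proved in the Appendix.

\section{Model description}\label{sec2}
Batches arrive according to a renewal process. The inter-arrival time $T>0$ has distribution function $A$, Laplace--Stieltjes transform (L.S.T.) $A^*$ and finite mean $1/\lambda$. The batch sizes are i.i.d.\ copies of $X$, with $\PP(X=i)=g_i$, $i\ge1$, and mean $\bar g\le\infty$. The buffer is infinite. One server serves the customers singly in order of arrival, each batch being lined up in a fixed order. The service times are i.i.d., positive and finite, with L.S.T.\ $B_0^*$.

There are three Poisson streams of negative arrivals, none of which affects an empty system.
\begin{itemize}
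\item At rate $\kappa\ge0$, an RCH customer removes the customer in service.
\item At rate $\eta\ge0$, an RCE batch removes the last $Y$ customers. If at most $Y$ are present it removes all of them, including the one in service. The sizes $Y\ge1$ are i.i.d., with generating function $C(z)$ and mean $\bar y\le\infty$.
\item At rate $\delta\ge0$, a disaster removes all customers.
\end{itemize}
All these ingredients are independent.

The RCH stream is equivalent in law to giving each customer an independent exponential clock of rate $\kappa$ which runs during service. We therefore drop this stream and use the \emph{effective service time} $S$, the minimum of the service time and the clock. Its L.S.T.\ is
\[
B^*(s)=\frac{\kappa+sB_0^*(s+\kappa)}{s+\kappa}.
\]
We write $S_1,S_2,\dots$ for i.i.d.\ copies of $S$, and $S^{(j)}=S_1+\dots+S_j$. Let $M(t)$ be the total size of the RCE batches in an interval of length $t$, with $M(t)=\infty$ if the interval contains a disaster. For $|z|\le1$,
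\begin{equation}\label{psi}
\EE[z^{M(t)};M(t)<\infty]=e^{-t\psi(z)},\qquad \psi(z)=\delta+\eta(1-C(z)).
\end{equation}

Throughout we exclude the purely deterministic system, in which $\eta=\delta=0$ and $T,X,S$ are all constant. A departure that coincides with an arrival is counted first. Initially there are finitely many customers, with given finite residual service times.

We denote by $N^-$ the limit in distribution of the number of customers just before the $k$th batch, as $k\to\infty$. We denote by $N$ the limit in distribution of the number at time $t\to\infty$, the renewal process being taken in its stationary version. The system is \emph{stable} if both limits exist and are finite. In that case we put $p_n^-=\PP(N^-=n)$ and $p_n=\PP(N=n)$.

\section{The steady-state analysis}\label{sec3}
Observe the system at time $0$, just before an arrival, and look backwards. The earlier batches arrived at the times $-t_k$, where $t_0=0$ and $t_k=T_1+\dots+T_k$, and had sizes $X_k$. Let $M_k$ be the total size of the RCE batches in $(-t_k,-t_{k-1})$, or $\infty$ if a disaster occurred there. Put
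\[
Z_k=\sum_{i=1}^k(X_i-M_i),\qquad \sigma_j=\inf\{t_k:Z_k\ge j\},\quad j\ge1,
\]
with $\inf\emptyset=\infty$. Then $(t_k,Z_k)$ is a random walk whose second coordinate may jump to $-\infty$. An arbitrary epoch is described in the same way, except that $T_1$ has density $\lambda(1-A(t))$. Unless stated otherwise we use the pre-arrival version.

The first lemma is the classical Spitzer--Baxter identity. We include the proof because the value $-\infty$ is allowed.

\begin{lemma}\label{lem1}
Let $(\alpha_k,\beta_k)$, $k\ge0$, be the partial sums of i.i.d.\ vectors in $[0,\infty)\times[-\infty,\infty)$, and let $k_1<k_2<\dots$ be the strict ascending ladder epochs of $(\beta_k)$. For every Borel function $f\ge0$,
\begin{equation}\label{baxter}
\sum_{i\ge1}\frac1i\,\EE[f(\alpha_{k_i},\beta_{k_i});k_i<\infty]=\sum_{k\ge1}\frac1k\,\EE[f(\alpha_k,\beta_k);\beta_k>0].
\end{equation}
Let $\pi(dx)=\sum_{k\ge1}k^{-1}\PP(\beta_k\in dx)$ on $(0,\infty)$. If $\pi$ is finite, then $\sup_{k\ge0}\beta_k$ is a.s.\ finite, with L.S.T.\ $\exp\{-\int(1-e^{-sx})\pi(dx)\}$. Otherwise the supremum is a.s.\ infinite.
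\end{lemma}

\begin{proof}
On $\{\beta_k>0\}$ the first $k$ steps are finite. The cycle lemma \cite[Section XII.6]{feller} says the following: if $\beta_k>0$ and exactly $i$ of the $k$ cyclic shifts of these steps have $k$ as a ladder epoch, then $i\ge1$, and $k$ is the $i$th ladder epoch in each of those shifts. Hence $\sum_i i^{-1}1\{k_i=k\}$, summed over the $k$ shifts, equals $1\{\beta_k>0\}$. Multiply by $f(\alpha_k,\beta_k)/k$, which is unchanged by the shifts, take expectations and sum over $k$. This gives \eqref{baxter}.

Let $\gamma$ be the possibly defective law of $\beta_{k_1}$, with mass $\|\gamma\|$. By \eqref{baxter}, $\pi=\sum_{i\ge1}\gamma^{*i}/i$, so $\pi$ is finite exactly when $\|\gamma\|<1$. In that case the supremum has law $(1-\|\gamma\|)\sum_{i\ge0}\gamma^{*i}$, which has the stated transform. If $\|\gamma\|=1$, the supremum is a sum of infinitely many i.i.d.\ positive ladder heights.
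\end{proof}

The second lemma eliminates the negative arrivals.

\begin{lemma}\label{lem2}
Start the system empty just before time $-u$, and let $J(u)$ be the number of indices $j$ with $\sigma_j\le u$. At either kind of epoch, more than $n$ customers are present at time $0$ if and only if
\begin{equation}\label{path}
\max_{n<j\le J(u)}\,(S_{n+1}+\dots+S_j-\sigma_j)>0 .
\end{equation}
Here $\max\emptyset=-\infty$, and the $S_j$ are i.i.d.\ copies of $S$ which are independent of $(t_k,Z_k)_{k\ge1}$ and do not depend on $u$.
\end{lemma}

\begin{proof}
Keep a list which receives the same arrivals, RCE batches and disasters as the queue, but has no server. Call its members at time $0$ the \emph{survivors}, and number them $1,2,\dots$ from the end.

Deletions are made from the end, so the fate of a member does not depend on those ahead of it. The number of survivors who arrived at or after $-t_k$ is therefore obtained by applying the maps $x\mapsto(x+X_i-M_i)^+$ for $i=k,k-1,\dots,1$ to $x=0$. The result is $\max(0,Z_1,\dots,Z_k)$. Thus there are $J(u)$ survivors, and survivor $j$ arrived at time $-\sigma_j$. The identity of survivor $j$ depends neither on the service times nor on $u\ge\sigma_j$. So the effective service times $S_j$ of the survivors have the stated properties.

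At every moment the real queue is a final segment of the list. Indeed, arrivals, departures from the head, deletions from the end and disasters all preserve this property. A customer deleted from the queue is therefore deleted from the list at the same moment, and a survivor can leave the queue only through the server.

When a survivor arrives, every member of the list ahead of it is also a survivor, since such a member cannot be deleted while a later one stays. Hence survivors wait only for survivors. Switch off the RCE batches and disasters after time $0$. The departure time $d_j$ of survivor $j$ then satisfies
\[
d_j=\max(d_{j+1},-\sigma_j)+S_j,\qquad d_{J(u)+1}=-\infty .
\]
By iteration, $d_{n+1}$ is the left side of \eqref{path}. Finally, more than $n$ customers are present at time $0$ exactly when survivor $n+1$ exists and $d_{n+1}>0$.
\end{proof}

\subsection{Steady-state system-content distributions}\label{sec31}
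The solution is built from the measures
\begin{equation}\label{omega}
\omega_j(dt)=\sum_{k\ge1}\frac1k\,\PP\big(X_1+\dots+X_k-M(t)=j\big)\,\PP(t_k\in dt),\qquad j\ge1 .
\end{equation}
Define a measure $\Pi$ on $(0,\infty)$, and its total mass $\Lambda$, by
\begin{equation}\label{Pi}
\Pi(dx)=\sum_{j\ge1}\int\PP(S^{(j)}-t\in dx)\,\omega_j(dt),\qquad
\Lambda=\sum_{j\ge1}\int\PP(S^{(j)}>t)\,\omega_j(dt).
\end{equation}
Define measures $u_j$ and $h_j$ through the formal power series
\begin{equation}\label{uh}
\sum_{j\ge0}u_jz^j=\exp\Big(\sum_{j\ge1}\omega_jz^j\Big),\qquad
1-\sum_{j\ge1}h_jz^j=\exp\Big(-\sum_{j\ge1}\omega_jz^j\Big),
\end{equation}
where products are convolutions and $1$ is the unit mass at $0$. Each $u_j$ and $h_j$ is a finite combination of convolutions of $\omega_1,\dots,\omega_j$. For example, $h_1=\omega_1$ and $h_2=\omega_2-\frac12\omega_1*\omega_1$.

\begin{theorem}\label{th1}
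Consider the model of Section~\ref{sec2}, with any initial state.

\noindent{\rm(a)} The system is stable if and only if $\Lambda<\infty$. Otherwise the number of customers tends to infinity in probability. The condition holds whenever $\delta>0$. If $\delta=0$ and $\bar g$, $\bar y$, $\EE S$ are finite, it is equivalent to $\lambda\bar g<\eta\bar y+1/\EE S$.

\noindent{\rm(b)} Suppose $\Lambda<\infty$. Let $W$ be independent of the $S_j$, with the compound Poisson law
\begin{equation}\label{W}
\EE e^{-sW}=\exp\Big\{-\int_0^\infty(1-e^{-sx})\,\Pi(dx)\Big\}.
\end{equation}
For $x\ge0$ put $F_\infty(x)=0$ and
\begin{align}
F_{-l}(x)&=\PP(W+S^{(l)}>x),&&l\ge1,\label{Fneg}\\
F_n(x)&=\sum_{i=0}^n\sum_{l\ge1}\int F_{-l}(x+t)\,(u_i*h_{n-i+l})(dt),&&n\ge0.\label{Fpos}
\end{align}
Then, for $n\ge0$,
\begin{align}
\PP(N^->n)&=F_n(0),\label{pre}\\
\PP(N>n)&=\lambda\int_0^\infty(1-A(t))\,\EE\big[F_{n-X+M(t)}(t)\big]\,dt .\label{arb}
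\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: the ladder process.} Let $(\tau_i,H_i)$ be the increments of $(t_k,Z_k)$ between successive strict ascending ladder epochs of $Z$. They form an i.i.d.\ sequence, which may terminate. Put $\tilde h_j(dt)=\PP(\tau_1\in dt,H_1=j)$. Since $\omega_j(dt)=\sum_kk^{-1}\PP(t_k\in dt,Z_k=j)$, identity \eqref{baxter} gives
\begin{equation}\label{log}
\sum_{j\ge1}\omega_jz^j=\sum_{i\ge1}\frac1i\Big(\sum_{j\ge1}\tilde h_jz^j\Big)^i .
\end{equation}
So every $\omega_j$ is finite and $\tilde h_j=h_j$. Also $u_0$ is the unit mass at $0$ and $u_n=\sum_{j=1}^nh_j*u_{n-j}$ for $n\ge1$.

The survivors come in groups. Group $i$ has $H_i$ members, each with $\sigma_j=\tau_1+\dots+\tau_i$. Let $V_i$ be the sum of their effective service times. Put $R_0=0$ and $R_i=\sum_{l\le i}(V_l-\tau_l)$, with $R_i=-\infty$ after termination. This is a random walk with steps in $[-\infty,\infty)$. Apply \eqref{baxter} to $(t_k,Z_k)$ with $f(t,j)=\PP(S^{(j)}-t\in I)$, for Borel sets $I\subset(0,\infty)$. We obtain
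\[
\sum_{i\ge1}\frac1i\,\PP(R_i\in I)=\Pi(I).
\]
Now apply Lemma~\ref{lem1} to $(R_i)$. The supremum $\overline R=\sup_{i\ge0}R_i$ has the law \eqref{W} if $\Lambda<\infty$, and is a.s.\ infinite otherwise. Since $\sigma_j$ is constant within each group,
\begin{equation}\label{Rbar}
\overline R=\sup_{j\ge1}\,(S^{(j)}-\sigma_j)^+ .
\end{equation}

\emph{Step 2: the walk $(R_i)$ is not identically zero.} Suppose $R_1=0$ a.s. Then there is no termination, so $\delta=0$. Given $(T_1,X_1)$, the event $M_1=0$ has positive probability, and on it $(\tau_1,H_1)=(T_1,X_1)$. Hence the independent variables $S^{(X)}$ and $T$ are a.s.\ equal, which forces $T$, $S$ and $X$ to be constant. If $\eta>0$, then on $\{M_1>0\}$ the first ladder epoch $k_1$ has $H_1<k_1X$, and so $V_1<k_1T=\tau_1$, a contradiction. Thus $\eta=0$, which is the excluded case.

A real random walk that is not identically zero and has a finite supremum drifts to $-\infty$ \cite[Section XII.2]{feller}. Therefore $\Lambda<\infty$ implies $R_i\to-\infty$, and hence
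\begin{equation}\label{drift}
S^{(j)}-\sigma_j\to-\infty\quad\text{a.s.}
\end{equation}

\emph{Step 3: the limits from an empty start.} Put
\[
D_n=\sup_{j>n}\,(S_{n+1}+\dots+S_j-\sigma_j).
\]
Let $u\to\infty$ in Lemma~\ref{lem2}, along $u=t_k$ for pre-arrival epochs. The events \eqref{path} increase to $\{D_n>0\}$.

Suppose $\Lambda<\infty$, and condition on $(\tau_1,H_1)=(t,j)$. If $j\le n$, then $D_n$ has the law of $D_{n-j}-t$. If $j>n$, then by \eqref{Rbar} it has the law of $S^{(j-n)}+W-t$. So the functions $\PP(D_n>x)$, supplemented by \eqref{Fneg} for negative indices, satisfy
\begin{equation}\label{rec}
F_n(x)=\sum_{j\ge1}\int F_{n-j}(x+t)\,h_j(dt),\qquad n\ge0,\ x\ge0 .
\end{equation}
By induction on $n$ and the recursion for $u_n$, the unique solution is \eqref{Fpos}. This proves \eqref{pre}.

At an arbitrary epoch, condition on $T_1=t$ and $Z_1=k$. If $k=-\infty$ there are no survivors. Otherwise $\sigma_j=t$ for $1\le j\le k$, and $\sigma_j=t+\sigma'_{j-k}$ for $j>\max(k,0)$, where $(\sigma'_j)$ has the pre-arrival law. Treating $k\le n$ and $k>n$ as above, the conditional probability of $\{D_n>0\}$ is $F_{n-k}(t)$. This proves \eqref{arb}. The same description shows that \eqref{drift} holds at an arbitrary epoch, because shifting the index by $k$ only adds or removes finitely many service times.

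At both kinds of epoch, $D_n\le\sup_{j>n}(S^{(j)}-\sigma_j)\to-\infty$, so the limit laws are proper. If instead $\Lambda=\infty$, then $\overline R=\infty$ a.s. This forces $\delta=0$, and $D_n=\infty$ for every $n$ at both kinds of epoch.

\emph{Step 4: other initial states.} Put the initial customers at the head of the list, as arrivals at time $-u$, and let $w$ be their total residual service time. The proof of Lemma~\ref{lem2} applies. The maximum in \eqref{path} gains some terms, each at most $w+S^{(J(u))}-u$. Extra terms cannot prevent divergence when $\Lambda=\infty$. When $\Lambda<\infty$ the bound tends to $-\infty$: this is clear if $J(u)$ stays bounded, and otherwise follows from \eqref{drift} and $u\ge\sigma_{J(u)}$. So the limits are unchanged.

\emph{Step 5: the simple criteria.} If $\delta>0$ the ladder process terminates, so $\overline R<\infty$. Now let $\delta=0$, let the three means be finite, and put $c=\EE Z_1=\bar g-\eta\bar y/\lambda$. If $c\le0$, the strong law gives $\sigma_j/j\to\infty$, and $\overline R<\infty$ by \eqref{Rbar}. If $c>0$, then $\EE k_1<\infty$, and Wald's identity gives $\EE R_1=\EE k_1\,(c\,\EE S-1/\lambda)$. By Step 2, $\overline R<\infty$ exactly when this mean is negative. In both cases the criterion is $\lambda c<1/\EE S$.
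\end{proof}

The proof identifies $W$ in law with $D_0^+$, the total remaining effective service time found by an arriving batch. In particular,
\begin{equation}\label{p0}
p_0^-=e^{-\Lambda}.
\end{equation}

\subsection{The distributions in terms of roots}\label{sec32}
We now add the following assumption.
\begin{description}
\item[(R)] $X\le b$ with $g_b>0$, and $B^*=P/Q$ for coprime polynomials with $P(0)=Q(0)=1$ and $\deg Q=m$.
\end{description}
The transform $B^*$ is rational whenever $B_0^*$ is, for instance under phase-type service. Since $S>0$ we have $\deg P<m$, and all zeros of $Q$ lie in $\re s<0$. The laws of $T$ and $Y$ are not restricted further. Put
\[
\Omega=\{s\in\mathbb C:|Q(s)|<|P(s)|\},\qquad r(s)=\frac{Q(s)}{P(s)},\qquad\theta(s)=\psi(r(s))-s,
\]
and $\Gamma(z)=\sum_{i=1}^bg_iz^{b-i}$. The open set $\Omega$ lies in $\re s<0$. On it $r$ and $\theta$ are analytic, $|r|<1$ and $\re\theta>0$. The characteristic equation (c.e.) is
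\begin{equation}\label{ce}
\chi(s):=r(s)^b-A^*(\theta(s))\,\Gamma(r(s))=0,\qquad s\in\Omega .
\end{equation}

For a stable system, Theorem~\ref{th4} in the Appendix shows that there are exactly $mb$ roots $s_1,\dots,s_{mb}$, listed with multiplicity. Write $r_j=r(s_j)$. That theorem also shows that one root, labelled $s_1$, is real and simple, with $r_1>0$ and $|r_j|<r_1$ for $j\ge2$. For $f$ analytic on $\Omega$ define
\begin{equation}\label{bracket}
\langle f\rangle=-\sum\operatorname{Res}\frac{P(s)^b\,f(s)}{s\prod_{k=1}^{mb}(1-s/s_k)},
\end{equation}
where the sum runs over the distinct roots. If all the roots are simple,
\begin{equation}\label{cj}
\langle f\rangle=\sum_{j=1}^{mb}c_jf(s_j),\qquad c_j=P(s_j)^b\prod_{k\ne j}\frac{s_k}{s_k-s_j}.
\end{equation}

\begin{theorem}\label{th2}
Assume {\rm(R)} and let the system be stable. Whatever the multiplicities of the roots,
\begin{equation}\label{roots}
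\PP(N^->n)=\langle r^{n+b}\rangle,\qquad
\PP(N>n)=\lambda\Big\langle r^n\,\frac{\Gamma(r)-r^b}{\theta}\Big\rangle,\qquad n\ge0 .
\end{equation}
Each tail equals a positive constant times $r_1^n(1+O(\varepsilon^n))$, for some $\varepsilon<1$. In particular, $p^-_{n+1}/p^-_n$ and $p_{n+1}/p_n$ tend to $r_1$.
\end{theorem}

\begin{proof}
We use two properties of \eqref{bracket}. First, $\langle f\chi\rangle=0$ for every $f$ analytic on $\Omega$, since the zeros of $\chi$ cancel the poles. Second, $\langle f\rangle$ is an integral over small circles in $\Omega$. On these circles $|r|<1$ and $\re s$ is negative and bounded away from $0$, which justifies the interchanges with sums and integrals below. We claim that
\begin{equation}\label{claim}
F_n(x)=\langle r^{n+b}e^{sx}\rangle,\qquad n\ge-b,\ x\ge0 .
\end{equation}

Let $1\le l\le b$. By Theorem~\ref{th4}, the L.S.T.\ of $W+S^{(l)}$ is $\phi_l=Q^{b-l}P^l/\prod_k(1-s/s_k)$. The Laplace transform $(1-\phi_l(s))/s$ of $F_{-l}$ is a strictly proper rational function whose poles are among the $s_k$. Inversion by residues gives \eqref{claim} for $n=-l$.

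Let $\hat h_j$ be the L.S.T.\ of $h_j$. We have $h_j=0$ for $j>b$. For $n\ge0$, insert the right side of \eqref{claim} in \eqref{rec}. The difference of the two sides is
\[
\Big\langle r^ne^{sx}\Big(r^b-\sum_{j=1}^b\hat h_j(-s)\,r^{b-j}\Big)\Big\rangle .
\]
By \eqref{fac1} in the Appendix, the inner factor is $\chi$ times an analytic function, so the difference vanishes. Now \eqref{claim} follows by induction on $n$. Taking $x=0$ gives the first formula in \eqref{roots}.

By \eqref{psi} and \eqref{claim}, $\EE[F_{n-X+M(t)}(t)]=\langle r^n\Gamma(r)e^{-\theta t}\rangle$. Hence \eqref{arb} becomes
\[
\PP(N>n)=\lambda\big\langle r^n\,\Gamma(r)\,(1-A^*(\theta))/\theta\big\rangle .
\]
Since $\Gamma(r)(1-A^*(\theta))=\Gamma(r)-r^b+\chi$, the second formula follows.

The simple root $s_1$ contributes a nonzero multiple of $r_1^n$ to each tail, because $P(s_1)\ne0$ and $\Gamma(r_1)>r_1^b>0$. The other roots contribute $O((\varepsilon r_1)^n)$ for some $\varepsilon<1$. The multiple is positive because the tails are nonnegative.
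\end{proof}

Summing \eqref{roots} over $n$ gives the mean system contents
\[
L^-=\Big\langle\frac{r^b}{1-r}\Big\rangle,\qquad L=\lambda\Big\langle\frac{\Gamma(r)-r^b}{(1-r)\,\theta}\Big\rangle .
\]

\subsection{Renewal negative customers}\label{sec33}
Suppose now that service is exponential with rate $\mu>0$, any RCH rate being included in $\mu$. Keep the RCE batches and the disasters. Add an independent stationary renewal stream of negative customers, each of which removes one customer if the system is not empty.

In this subsection $S$ and $B^*$ refer to the \emph{time between these negative customers}, assumed positive with finite mean. Let $S^e$ be an independent variable with density $\PP(S>x)/\EE S$. Add an independent Poisson process of rate $\mu$ to $M(t)$, so that
\[
\psi(z)=\delta+\eta(1-C(z))+\mu(1-z).
\]
Define $\omega_j$, $h_j$, $u_j$, $\Lambda$, $W$ and $\chi$ from these data as before.

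\begin{theorem}\label{th3}
For this system Theorem~\ref{th1}{\rm(a)} holds with $\eta\bar y$ replaced by $\eta\bar y+\mu$. If $\Lambda<\infty$, then \eqref{Fpos}--\eqref{arb} hold with \eqref{Fneg} replaced by
\[
F_{-l}(x)=\PP(W+S^e+S^{(l-1)}>x).
\]
If {\rm(R)} also holds, then \eqref{roots} holds with the factor $(r(s)-1)/(s\,\EE S)$ inserted in both brackets.
\end{theorem}

\begin{proof}
Let $K(t)$ count the renewal negative customers in $[-t,0]$. Looking back from $0$, the gaps between them are $S^e,S_2,S_3,\dots$. For the number in system, a service completion acts as a Poisson removal of one customer. By the Lindley recursion, the content at time $0$ after an empty start just before $-u$ is the maximum of $0$ and of $Z_k-K(t_k)$ over $t_k\le u$.

Since $K$ is nondecreasing, the content exceeds $n$ exactly when $K(\sigma_j)<j-n$ for some $j$ with $n<j\le J(u)$. This inequality says that $S^e+S_2+\dots+S_{j-n}>\sigma_j$. In law, this is the event \eqref{path} with $S_{n+1}$ replaced by $S^e$. Steps 1, 2, 3 and 5 of the proof of Theorem~\ref{th1} therefore apply, the only change being in the functions $F_{-l}$.

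An initial content $n_0\ge1$ adds to the maximum one term, which is at most $n_0+J(u)-K(u)$. This is positive only if $S^e+S_2+\dots+S_{J(u)+n_0}>u$. When $\Lambda<\infty$ that fails for all large $u$, by the argument of Step 4 with \eqref{drift} applied to the sequence $S_{n_0+1},S_{n_0+2},\dots$.

Under (R), the L.S.T.\ of $W+S^e+S^{(l-1)}$ for $1\le l\le b$ is
\[
\phi_l(s)\,\frac{r(s)-1}{s\,\EE S}=\frac{Q^{b-l}P^{l-1}(Q-P)}{s\,\EE S\,\prod_k(1-s/s_k)} .
\]
Its poles are again among the $s_k$. The proof of Theorem~\ref{th2} applies with the extra factor.
\end{proof}

\section{Special cases}\label{sec4}
We return to the model of Section~\ref{sec2}.
\begin{description}
\item[Case 1:] Let service be exponential with rate $\mu$, let $X\le b$ with $g_b>0$, and let $\eta=0$. Put $\nu=\mu+\kappa$. This is the model of \cite{gkb}. Here $m=1$, $P=1$, and $z=r(s)=1+s/\nu$ maps $\Omega$ onto the unit disc. The c.e.\ becomes
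\[
z^b-A^*(\delta+\nu(1-z))\sum_{i=1}^bg_iz^{b-i}=0,
\]
so Theorem~\ref{th4} contains the root count of \cite{gkb}. For a stable system with simple roots, \eqref{claim} and $F_{-1}(0)=1$ give
\[
p_n^-=\prod_{k=1}^b(1-r_k)\sum_{j=1}^b\frac{r_j^{\,n+b-1}}{\prod_{k\ne j}(r_j-r_k)},\qquad n\ge0 .
\]
This is their formula with the constants evaluated. Theorem~\ref{th2} also proves the convergence of $p^-_{n+1}/p^-_n$ that they observed numerically.

\item[Case 2:] Let $X=1$ and let the system be stable. All ladder heights equal $1$, so \eqref{log} gives $h_1^{*n}=n\omega_n$. For the $GI/G/1$ queue with negative arrivals, \eqref{pre} becomes
\begin{equation}\label{single}
\PP(N^-\ge n)=n\int_0^\infty\PP(W+S>t)\,\omega_n(dt),\qquad n\ge1 .
\end{equation}

\item[Case 3:] In Case 2 let the input be Poisson, $Y=1$ and $\eta>0$. The two versions of $T_1$ have the same law, so $N$ and $N^-$ do too. Since $k^{-1}\PP(t_k\in dt)=e^{-\lambda t}(\lambda t)^k\,dt/(k!\,t)$, we get $\omega_j(dt)=q_j(t)\,dt/t$ with
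\[
q_j(t)=e^{-(\lambda+\eta+\delta)t}(\lambda/\eta)^{j/2}I_j\big(2t\sqrt{\lambda\eta}\big),
\]
where $I_j$ is the modified Bessel function. Therefore
\begin{align*}
\EE e^{-sW}&=\exp\Big\{-\sum_{j\ge1}\int_0^\infty\EE\big[1-e^{-s(S^{(j)}-t)^+}\big]\,q_j(t)\,\frac{dt}t\Big\},\\
p_0&=\exp\Big\{-\sum_{j\ge1}\int_0^\infty\PP(S^{(j)}>t)\,q_j(t)\,\frac{dt}t\Big\},\\
\PP(N\ge n)&=n\int_0^\infty\PP(W+S>t)\,q_n(t)\,\frac{dt}t,\qquad n\ge1 .
\end{align*}
For $\kappa=\delta=0$ this solves the first-come first-served RCE model of Harrison and Pitel \cite{hp96}, with no integral equation left. When $\EE S<\infty$, the stability criterion for that model reduces to the known condition $(\lambda-\eta)\EE S<1$ \cite{ggs,hp96}.

\item[Case 4:] If $\eta=\delta=0$, then $Z_k=X_1+\dots+X_k$. Formula \eqref{W} is then the classical Pollaczek--Spitzer formula for the waiting time of a batch in the $GI^X/G/1$ queue.
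\end{description}

\section{Numerical observation}\label{sec5}
The following examples have rational roots, so they can be checked by hand.

The first shows that repeated roots occur in the model of \cite{gkb}. In Case 1 take Poisson input with $\lambda=79$, $\nu=128$, $\delta=81$ and $(g_1,g_2,g_3)=(50,27,2)/79$. The c.e.\ is equivalent to
\[
128z^4-288z^3+50z^2+27z+2=(z-2)(2z-1)(8z+1)^2=0 .
\]
Its roots in the unit disc are $1/2,-1/8,-1/8$, and Theorem~\ref{th2} gives
\[
p_n^-=p_n=\frac{81}{3200}\Big[16\Big(\frac12\Big)^n+(5n+9)\Big(-\frac18\Big)^n\Big].
\]
This is not a linear combination of the powers $r_j^n$. So the formula of \cite{gkb} does require simple roots.

Next take single Poisson arrivals with $\lambda=4$ and no disasters, and compare three systems.
\begin{itemize}
\item[(i)] Service is Erlang-2 with mean $2/9$, and single RCE customers arrive at Poisson rate $10$.
\item[(ii)] Service is exponential with rate $10$, and negative customers form a renewal stream with Erlang-2 gaps of mean $2/9$.
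\item[(iii)] Service and negative customers are both exponential, with rates $9/2$ and $10$ in either order.
\end{itemize}
For (i) and (ii) put $y=1+s/9$. Then $r=y^2$, $\Omega=\{|y|<1\}$, and the c.e.\ is equivalent to $(y-1)(2y-1)(5y+2)(y+2)=0$. Its roots in $\Omega$ are $y=1/2$ and $y=-2/5$, with $c_1=14/9$ and $c_2=-5/9$. In system (i),
\[
\PP(N>n)=\frac{14}9\Big(\frac14\Big)^{n+1}-\frac59\Big(\frac4{25}\Big)^{n+1}.
\]
In system (ii), Theorem~\ref{th3} multiplies the two terms by $3/4$ and $3/10$. Table~\ref{table1} shows that the exponential model (iii), which has the same rates, underestimates the mean content of (i) and overestimates that of (ii).

\begin{table}[h]
\centering
\caption{Steady-state distribution of the number of customers}\label{table1}
\begin{tabular}{|c|ccc|}
\hline
 & (i) & (ii) & (iii)\\ \hline
$p_0$ & 0.700000 & 0.735000 & 0.724138\\
$p_1$ & 0.217000 & 0.196350 & 0.199762\\
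$p_2$ & 0.060970 & 0.051104 & 0.055107\\
$p_3$ & 0.016318 & 0.013098 & 0.015202\\ \hline
Mean & $26/63$ & $5/14$ & $8/21$\\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec6}
We have found the stability criterion and the steady-state distributions of the $GI^X/G/1$ queue with Poisson RCH customers, RCE batches and disasters. In general the solution consists of series and integrals. For bounded batches and a rational service transform it is a finite sum over the roots of one scalar equation. The same method handles a renewal stream of negative customers when service is exponential. It does not cover general service together with general renewal RCE customers, since $(t_k,Z_k)$ is then no longer a random walk.

\section{Appendix}
The proof below combines two Wiener--Hopf factorizations. Its second step adapts the classical treatment of ladder heights for rational service transforms (see \cite{cohen,asmussen}). We keep the notation of Section~\ref{sec32} and of the proof of Theorem~\ref{th1}.

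\begin{theorem}\label{th4}
Assume {\rm(R)}. Counted with multiplicity, the c.e.\ \eqref{ce} has exactly $mb$ roots in $\Omega$ if $\Lambda<\infty$, and exactly $mb-1$ if $\Lambda=\infty$. If $\Lambda<\infty$, then
\begin{equation}\label{Wrat}
\EE e^{-sW}=\frac{Q(s)^b}{\prod_{k=1}^{mb}(1-s/s_k)},
\end{equation}
and one root $s_1$ is real and simple, with $0<r(s_1)<1$ and $|r(s_j)|<r(s_1)$ for all $j\ge2$.
\end{theorem}

\begin{proof}
\emph{Step 1: factorization in the number of customers.} For $\re v>0$ and $|z|=1$, put
\[
\varphi=\EE[e^{-vt_1}z^{-Z_1};Z_1>-\infty]=z^{-b}\,\Gamma(z)\,A^*(v+\psi(z)).
\]
Then $|\varphi|\le A^*(\re v)<1$. In the series $-\log(1-\varphi)=\sum_kk^{-1}\EE[e^{-vt_k}z^{-Z_k};Z_k>-\infty]$, separate the part with $Z_k>0$ and evaluate it by \eqref{log}. This gives
\begin{equation}\label{fac0}
z^b-A^*(v+\psi(z))\,\Gamma(z)=\Big(z^b-\sum_{j=1}^b\hat h_j(v)z^{b-j}\Big)\Psi(v,z),
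\end{equation}
where
\[
\Psi(v,z)=\exp\Big\{-\sum_{k\ge1}\frac1k\,\EE[e^{-vt_k}z^{-Z_k};-\infty<Z_k\le0]\Big\}.
\]
The function $\Psi$ is analytic and has no zeros for $\re v>0$, $|z|<1$. Both sides of \eqref{fac0} are analytic in $|z|<1$ and continuous on $|z|\le1$, so the identity holds on the whole disc. Taking $v=-s$ and $z=r(s)$ gives, for $s\in\Omega$,
\begin{equation}\label{fac1}
\chi(s)=\Big(r^b-\sum_{j=1}^b\hat h_j(-s)r^{b-j}\Big)\Psi(-s,r)=\frac{\Delta(s)}{P(s)^b}\,\Psi(-s,r),
\end{equation}
where
\[
\Delta(s)=Q(s)^b-\sum_{j=1}^b\hat h_j(-s)P(s)^jQ(s)^{b-j}.
\]
The function $\Delta$ is analytic in $\re s<0$ and continuous on $\re s\le0$. If $\re s<0$ and $s\notin\Omega$, then $|P(s)|\le|Q(s)|$, so $Q(s)\ne0$ by coprimality. As $\sum_j|\hat h_j(-s)|<1$, we get $\Delta(s)\ne0$. Hence the roots of the c.e.\ are exactly the zeros of $\Delta$ in $\re s<0$, with the same multiplicities.

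\emph{Step 2: factorization in the work.} Let $\gamma_+(s)$ and $\gamma_-(s)$ be the transforms $\int e^{-sx}(\cdot)(dx)$ of the first strict ascending and the first weak descending ladder height of $(R_i)$, counting finite values only. The Wiener--Hopf identity states that, for imaginary $s$,
\[
1-\EE[e^{-sR_1};R_1>-\infty]=(1-\gamma_+(s))(1-\gamma_-(s)).
\]
This is \cite[Section XVIII.3]{feller}, with the generating function variable equal to $\PP(R_1>-\infty)$. The left side is $1-\sum_j\hat h_j(-s)B^*(s)^j=\Delta(s)/Q(s)^b$. By (R), $S$ has a density, so the descending ladder height has no atom at $0$. Thus $\gamma_-$ is continuous on $\re s\le0$, and is analytic with $|\gamma_-|<1$ in $\re s<0$.

Let $\mathcal E$ be the space of functions on $(0,\infty)$ whose Laplace transform is a polynomial of degree less than $mb$ divided by $Q^b$. It is spanned by the functions $x^ie^{\zeta x}$, where $\zeta$ is a zero of $Q^b$ of multiplicity greater than $i$. So $\mathcal E$ is a finite-dimensional subspace of $L^1(0,\infty)$, invariant under the shifts $f\mapsto f(\cdot+y)$, $y\ge0$. It contains the density $f_j$ of $S^{(j)}$ for $1\le j\le b$.

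Conditioning on $R_1,\dots,R_{i-1}$ and $(\tau_i,H_i)$ shows that the ascending ladder height has the density
\[
\sum_{i\ge1}\EE\big[f_{H_i}(x+\tau_i-R_{i-1});\ \text{group $i$ exists},\ R_1,\dots,R_{i-1}\le0\big],\qquad x>0 .
\]
This is an integral of nonnegative elements of $\mathcal E$, of total mass at most $1$. It converges in $L^1$ and therefore belongs to $\mathcal E$. Consequently $\rho(s)=Q(s)^b(1-\gamma_+(s))$ is a polynomial of degree exactly $mb$.

The identity $\Delta=\rho\,(1-\gamma_-)$ holds on the imaginary axis. Both sides are analytic in $\re s<0$ and continuous up to the axis, so by the reflection principle it holds in $\re s\le0$. The roots of the c.e.\ are therefore the zeros of $\rho$ in $\re s<0$, with the same multiplicities.

In $\re s\ge0$ we have $Q\ne0$, and $|\gamma_+(s)|<1$ for $s\ne0$ because the ladder height has a density. If $\Lambda=\infty$, then $\gamma_+(0)=1$ and $\gamma_+'(0)<0$. So $\rho$ has a simple zero at $0$ and $mb-1$ zeros in $\re s<0$. If $\Lambda<\infty$, then $\gamma_+(0)<1$ and all $mb$ zeros lie in $\re s<0$. In that case
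\[
\EE e^{-sW}=\frac{1-\gamma_+(0)}{1-\gamma_+(s)}=\frac{Q(s)^b\rho(0)}{\rho(s)},
\]
which is \eqref{Wrat}.

\emph{Step 3: the dominant root.} Let $\Lambda<\infty$ and $a_0=\sup\{a:\EE e^{aS}<\infty\}$. By (R), $0<a_0<\infty$, and $Q$ has no zero in $\re s>-a_0$. So the integral defining $\gamma_+$ converges there. The transform of a positive measure is singular at its abscissa of convergence, so $-a_0$ is a pole of $B^*$. It follows that
\[
\gamma_+(-a)\ge\EE[e^{aR_1};R_1>0]\ge\sum_{j=1}^b\hat h_j(a)B^*(-a)^j-1\to\infty\qquad(a\uparrow a_0).
\]
The function $a\mapsto\gamma_+(-a)$ starts below $1$ and has a positive derivative. It therefore equals $1$ at a unique $a_1\in(0,a_0)$. Then $s_1=-a_1$ is a simple zero of $\rho$, and $r_1=1/B^*(-a_1)\in(0,1)$.

Since the ladder height has a density, $|\gamma_+(s)|<1$ for all $s\ne s_1$ with $\re s\ge-a_1$. Hence $\re s_j<-a_1$ for $j\ge2$. For such $j$, either $r_j=0$, or $\Delta(s_j)=0$ gives
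\[
1\le\sum_{i=1}^b\hat h_i(-\re s_j)\,|r_j|^{-i}<\sum_{i=1}^b\hat h_i(a_1)\,|r_j|^{-i}.
\]
On the other hand, $\Delta(s_1)=0$ gives $\sum_i\hat h_i(a_1)r_1^{-i}=1$. In either case $|r_j|<r_1$.
\end{proof}

\end{document}
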